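# Replica symmetry without perturbation: Bayesian synchronization with arbitrary priors and a sharp spectral criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior of a correctly specified high-dimensional model is widely expected to be replica symmetric, meaning that it consists of one pure state up to the symmetries of the model. General proofs of this statement first perturb the model with side information. A recent cavity calculation reports that the statement can fail for the planted spin glass when the prior is structured. We settle the question for synchronization over a finite group on well-connected graphs. For every prior, every fixed noise level, and every sequence of graphs with $m$ edges and spectral gap $\gamma\gg 1/\log^2 m$, the unperturbed posterior is replica symmetric. The rate is polynomial on expanders, and the threshold $1/\log^2m$ is sharp. The main tool is a reverse data-processing inequality, which bounds what side information reveals about distant labels by what it reveals about one held-out observation. As applications, we determine the Bayes-optimal error on every regular expander of large girth, and prove overlap concentration for the infinite-volume posterior on $\mathbb Z^d$ at all but countably many noise levels.

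## 1 Introduction

Recovering many discrete variables from noisy pairwise comparisons is a recurring task in statistics and machine learning. It includes clustering from censored edge measurements [1], group synchronization [2], and the planted spin glass. Predictions for the optimal error and for message-passing algorithms in these problems rest on a structural assumption [21]. When the statistician uses the true prior and noise law, a situation known as the Nishimori line, the posterior should be *replica symmetric*. Apart from a global symmetry, a few randomly chosen labels should be nearly independent, and the overlap of two posterior samples should not fluctuate.

General theorems of this kind concern a modified problem, in which a few labels are revealed or a weak side channel is added [5, 6, 9, 15]. The modification leaves the mutual information per variable unchanged, but it can select one pure state among many. These theorems therefore leave open whether the original posterior is replica symmetric. Indeed, Dell'Abate and Budzynski [11] recently reported static replica symmetry breaking on the Nishimori line for a planted spin glass with a structured signal.

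### 1.1 Our contributions

We address two questions.

> **Q1:** Can the exact, unperturbed posterior break replica symmetry, for some structured prior or at some exceptional noise level?
>
> **Q2:** How well connected must the measurement graph be in order to rule this out?

Theorem 1 answers the first question in the negative on every expander. The prior is arbitrary: it may depend on the graph and may itself be glassy. The bound is non-asymptotic and holds at each noise level, including points of phase transition.

For the second question, the same theorem applies whenever $\gamma\log^2m\to\infty$. Proposition 1 shows that no constant lower bound on $\gamma\log^2 m$ suffices.

The proof also limits the value of side information (Corollary 2). For the uniform prior, this identifies the overlap on regular expanders of large girth and on $\mathbb Z^d$ (Theorem 2).

### 1.2 Related work

Nishimori and Sherrington [17] gave a physical argument against replica symmetry breaking on the Nishimori line, for the uniform prior. The rigorous general results are the pinning lemma [9, 15, 18] and the concentration theorems of Barbier [5] and Barbier and Panchenko [6]. All of them average over a perturbation. The latter two also control fluctuations with respect to the data, assuming that the free energy concentrates. On grids, El Alaoui [12] adds side information that respects the sign symmetry.

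Unperturbed statements are available in special cases. For mean-field models with independent labels, they follow from explicit formulas for the mutual information [14]. On general graphs, averaging over the noise level controls the overlap of the *edge* variables; see, for example, [10]. This does not control the overlap of the labels, as the example in Proposition 1 illustrates.

The report [11] is based on the cavity method. We do not analyze its cavity equations. Our results show that on expanders, random regular graphs included, no prior produces replica symmetry breaking in the overlap distribution of the exact posterior.

The closest rigorous precedent comes from percolation. For erasure noise and the uniform prior, replica symmetry amounts to uniqueness of the giant component, which Alon, Benjamini and Stacey [4] proved for expanders. Their proof combines a square-root bound on pivotal edges, a device also found in [3], with local modifications along short paths. Ours has a similar outline, but a general posterior has no clusters or monotone events to work with. We use information carried by held-out observations instead.

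Lemma 1 uses an identity from Wainwright [19]: the derivative of relative entropy along a coordinate-refreshing path is a Bregman divergence between leave-one-out posteriors. Lemma 2 uses Chebyshev polynomials as in spectral diameter bounds [8].

## 2 Overview: Pure states and edge information

### 2.1 Synchronization with a general prior

Let $G=(V,E)$ be a finite connected graph with $m\ge1$ edges, each with a fixed orientation. Let $P$ be its simple random walk, with stationary law $\pi(v)=\deg(v)/2m$. Its spectral gap is $\gamma=\min\{1,1-\lambda_2(P)\}$.

Let $\Gamma$ be a finite group with at least two elements, and draw labels $\theta\in\Gamma^V$ from an arbitrary prior. For an edge $e=(u,v)$, set $X_e=\theta_u\theta_v^{-1}$. Given $\theta$, the observations $Y_e$ are independent with densities $w(\cdot\mid X_e)$.

We assume that the channel is noisy and identifiable. Precisely,

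$$
\kappa:=\int\min_x w(y\mid x)\,dy>0,
\qquad
\|a\|_1\le\Lambda\Big\|\sum_x a(x)\,w(\cdot\mid x)\Big\|_{L^1}\quad\text{for all }a\in\mathbb R^\Gamma,
\tag{1}
$$

for some finite $\Lambda\ge1$. The second condition says that the densities are linearly independent. Our bounds depend on the graph and channel through the constants

$$
A:=\frac{14\Lambda}{\kappa},\qquad \alpha:=\frac{\sqrt\gamma}{6\log A}.
\tag{2}
$$

The planted spin glass has $\Gamma=\{\pm1\}$ and the binary symmetric channel $w(y\mid x)=(1+\lambda xy)/2$, denoted $\mathrm{BSC}(\lambda)$. For $0<\lambda<1$, it satisfies (1) with $\kappa=1-\lambda$ and $\Lambda=1/\lambda$. More generally, a binary-input channel satisfies (1) unless its two output laws are equal or mutually singular. Gaussian and erasure noise are thus included.

### 2.2 Measuring replica symmetry breaking

The data cannot distinguish $\theta$ from a global shift $(\theta_vg)_{v\in V}$. For a tuple $\mathbf v=(v_1,\dots,v_k)$, we therefore consider the relative labels

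$$
[\theta_{\mathbf v}]:=\big(\theta_{v_1}\theta_{v_2}^{-1},\dots,\theta_{v_{k-1}}\theta_{v_k}^{-1}\big)\in\Gamma^{k-1},
$$

and write $\mu_{\mathbf v}$ for their law given $Y$. For a family $\nu=(\nu_v)_{v\in V}$ of distributions on $\Gamma$, let $\nu_{\mathbf v}$ be the corresponding law when the $k$ labels are drawn independently from $\nu_{v_1},\dots,\nu_{v_k}$. Define

$$
\mathsf{RSB}_k:=\mathbb E\,\min_\nu\sum_{\mathbf v}\pi^{\otimes k}(\mathbf v)\,\mathrm{TV}(\mu_{\mathbf v},\nu_{\mathbf v}).
\tag{3}
$$

A sequence of models is *replica symmetric* if $\mathsf{RSB}_k\to0$ for every $k$.

By *side information* we mean a random variable $B$, taking at most $M$ values, that is conditionally independent of $Y$ given $\theta$. Let $\mu^B_{\mathbf v}$ be the law of $[\theta_{\mathbf v}]$ given $(Y,B)$. We measure the value of $B$ in two ways:

$$
\mathsf D_k(B):=\sum_{\mathbf v}\pi^{\otimes k}(\mathbf v)\,\mathbb E\|\mu^B_{\mathbf v}-\mu_{\mathbf v}\|_2^2,
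\qquad
\mathsf J(B):=\frac1m\sum_{e\in E}\mathsf J_e,\quad \mathsf J_e:=I(B;Y_e\mid Y_{-e}).
\tag{4}
$$

The first quantity is global. The second, which we call the *edge information*, measures how much $B$ helps to predict one held-out observation.

If the posterior had several pure states, the identity of the true one would be a short message with large $\mathsf D_k$. We show that short messages have small $\mathsf J$, and that small $\mathsf J$ forces small $\mathsf D_k$.

### 2.3 Three examples

For $\Gamma=\{\pm1\}$, let $\sigma^1,\sigma^2,\dots$ be independent posterior samples. Define the multi-overlaps $R_\ell=\sum_v\pi(v)\sigma^1_v\cdots\sigma^\ell_v$, and write $R=R_2$ for the ordinary overlap.

**Erasure noise.** Under the uniform prior, the posterior has one free sign for each cluster $C$ of unerased edges. Hence $\mathrm{Var}(R^2\mid Y)=2\sum_{C\ne C'}\pi(C)^2\pi(C')^2$. This is small exactly when at most one cluster is macroscopic.

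**A glassy prior.** At $\lambda=0$, the posterior equals the prior, so every form of replica symmetry breaking can occur. On an expander, Theorem 1 shows that any fixed $\lambda>0$ removes it.

**Two distant regions.** Suppose that two large regions carry independent signs and are joined only by long paths of independent labels. The data then say almost nothing about the relative sign, and the posterior is not replica symmetric. Revealing one label in each region removes the ambiguity, so a perturbed model cannot detect it. Proposition 1 quantifies this example.

## 3 Replica symmetry at every noise level

### 3.1 A general guarantee

**Theorem 1.** *For every connected graph, every prior, every channel satisfying (1), and every $k\ge2$,*

$$
\mathsf{RSB}_k\le 2k\,|\Gamma|^{k/2}\,m^{-\alpha/(8k)}.
\tag{5}
$$

*In particular, for a fixed group and channel, every sequence of models with $\gamma\log^2m\to\infty$ is replica symmetric.*

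The proof is in Section 5.1. Since the prior is arbitrary, the theorem continues to hold after conditioning on further data that are independent of $Y$ given $\theta$. On expanders, it also allows a vanishing signal strength $\lambda=m^{-o(1)}$.

For binary labels, we obtain the familiar formulation in terms of overlaps.

**Corollary 1.** *If $\Gamma=\{\pm1\}$, then for every $\ell\ge1$,*

$$
\mathbb E\,\mathrm{Var}(R_\ell^2\mid Y)\le 6\ell\,\mathsf{RSB}_4\le192\,\ell\, m^{-\alpha/32}.
$$

*Proof.* Fix $Y$. Let $\nu$ attain the minimum in (3) for $k=4$, with value $\delta$. Let $b_v$ be the mean of $\nu_v$, and put $Q=\sum_v\pi(v)b_v^\ell$. For $j\in\{2,4\}$,

$$
\mathbb E[R_\ell^j\mid Y]=\sum_{\mathbf v}\pi^{\otimes4}(\mathbf v)\,\mathbb E[\theta_{v_1}\cdots\theta_{v_j}\mid Y]^\ell .
$$

The product of labels is a function of $[\theta_{\mathbf v}]$, so the right side is within $2\ell\delta$ of $Q^j$. Expanding the square gives $\mathbb E[(R_\ell^2-Q^2)^2\mid Y]\le6\ell\delta$. Now average over $Y$. ∎

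Conditioning on $Y$ is necessary at this level of generality. A mixture of two distinguishable priors makes the overlap depend on which component generated the data.

### 3.2 Sharpness of the spectral condition

**Proposition 1.** *There is a universal constant $c>0$ with the following property. For each $\lambda\in(0,1)$, there are graphs of maximum degree four with $m\to\infty$, and priors on $\{\pm1\}^V$, such that under $\mathrm{BSC}(\lambda)$,*

$$
\gamma\ge c\,\frac{\log^2(1/\lambda)}{\log^2m}
\qquad\text{and}\qquad
\liminf\mathbb E\,\mathrm{Var}(R^2\mid Y)\ge\frac9{1024}.
$$

The proof is in Section 5.2. By taking $\lambda$ small, we can make $\gamma\log^2m$ exceed any given constant while replica symmetry fails. For $\lambda\le1/2$, these examples also have $\alpha\log m$ bounded below by a universal constant. The condition $\alpha\log m\to\infty$ in Theorem 1 therefore has the correct dependence on both the gap and the signal strength.

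### 3.3 Edge information and reverse data processing

Two properties of the edge information drive the proof. The first holds on every graph.

**Lemma 1.** *Any side information with at most $M$ values satisfies*

$$
\mathsf J(B)\le\frac{\log M+2}{\sqrt{\kappa m}}.
\tag{6}
$$

*For the channels $\mathrm{BSC}(\lambda)$, with the law of $(\theta,B)$ fixed, we also have*

$$
\int_0^1\mathsf J(B)\,d\lambda\le\frac{\log M}{m}.
\tag{7}
$$

The second is our main technical result. Data processing bounds information about noisy observations by information about the labels. The next lemma gives a bound in the opposite direction, uniformly over priors and side information.

**Lemma 2 (Reverse data processing).** *For every $k\ge2$ and any side information $B$,*

$$
\mathsf D_k(B)\le14k\,\mathsf J(B)^{\alpha/k}.
\tag{8}
$$

The proofs are in Sections 5.1.1 and 5.1.2.

## 4 Side information and the optimal error

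### 4.1 The value of a short message

For $\mathrm{BSC}(\lambda)$, define

$$
\mathsf Q(\lambda):=\sum_{u,v}\pi(u)\pi(v)\,\mathbb E\big[\mathbb E[\theta_u\theta_v\mid Y]^2\big]=\mathbb E R^2 .
$$

Thus $1-\mathsf Q(\lambda)$ is the minimum mean-squared error for estimating $\theta_u\theta_v$ at a random pair. Define $\mathsf Q(\lambda;B)$ in the same way, conditioning on $(Y,B)$.

**Corollary 2.** *Let $B$ take at most $M$ values.*

*(a) For any channel satisfying (1), $\mathsf D_k(B)\le14k\big((\log M+2)/\sqrt{\kappa m}\big)^{\alpha/k}$.*

*(b) Let $0<\lambda_0<\lambda_1<1$, and let $\alpha_*$ be the minimum of $\alpha$ over $\lambda\in[\lambda_0,\lambda_1]$. Then*

$$
\mathsf Q(\lambda_0;B)\le\mathsf Q(\lambda_1)+56\Big(\frac{\log M}{m(\lambda_1-\lambda_0)}\Big)^{\alpha_*/2}.
$$

*Proof.* Part (a) combines (6) and (8). For part (b), we may assume that the ratio in parentheses is at most one. By (7), it bounds $\mathsf J(B)$ at some $\lambda\in[\lambda_0,\lambda_1]$. Decreasing $\lambda$ degrades the channel, so both versions of $\mathsf Q$ are nondecreasing. Hence

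$$
\mathsf Q(\lambda_0;B)\le\mathsf Q(\lambda;B)=\mathsf Q(\lambda)+2\mathsf D_2(B)\le\mathsf Q(\lambda_1)+2\mathsf D_2(B),
$$

where $\mathsf D_2$ is evaluated at $\lambda$. Apply (8). ∎

On an expander, then, $o(\sqrt m)$ bits of advice are asymptotically useless at every noise level. Moreover, $o(m)$ bits are worth no more than an arbitrarily small fixed increase in signal strength.

### 4.2 The overlap under the uniform prior

Now take independent uniform signs and the channel $\mathrm{BSC}(\lambda)$. On the $\Delta$-regular tree or on $\mathbb Z^d$, with root $o$, set

$$
q_\ell(\lambda):=\mathbb E\Big[\mathbb E\big[\theta_o\,\big|\,Y,\ (\theta_x)_{\mathrm{dist}(o,x)\ge\ell}\big]^2\Big],
\qquad q_\star(\lambda):=\lim_{\ell\to\infty}q_\ell(\lambda).
$$

This is the overlap achieved by an oracle that knows all distant labels. The posterior attains it without such help.

**Theorem 2.**

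*(a) Fix $\Delta\ge3$ and $\lambda\in(0,1)$. Consider any sequence of $\Delta$-regular graphs with girth tending to infinity and spectral gap bounded away from zero. Then $|R|\to q_\star(\lambda)$ in probability, where $q_\star$ is computed on the tree. In particular, the minimum mean-squared error converges to $1-q_\star(\lambda)^2$.*

*(b) On $\mathbb Z^d$, draw two samples from the posterior given all observations, and let $R$ be their overlap with uniform weights on $[-n,n]^d$. For all but countably many $\lambda\in(0,1)$, we have $|R|\to q_\star(\lambda)$ in probability as $n\to\infty$.*

The proof is in Section 5.3. Formulas like that in part (a) are known for sparse random block models [16, 20], whereas here the graph is deterministic. Part (a) is also an inference counterpart of the locality theorem for percolation on expanders [7]. Part (b) parallels Lebowitz's theorem for ferromagnets [13], with Lemma 3 below replacing correlation inequalities.

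## 5 Proofs

### 5.1 Proof of Theorem 1

We apply the pinning argument of [15, 18], and then use Lemmas 1 and 2 to remove the pinning.

Set $T=\lceil m^{1/4}\rceil$. Draw $u_1,u_2,\dots$ independently from $\pi$, and let

$$
h_t:=\mathbb E_u\,H(\theta_{u_{t+1}}\mid Y,\theta_{u_1},\dots,\theta_{u_t}).
$$

This sequence is nonincreasing and lies in $[0,\log|\Gamma|]$.

For fixed $t<T$ and $u_1,\dots,u_t$, put $B=(\theta_{u_1},\dots,\theta_{u_t})$, and let $\nu_v^B$ be the law of $\theta_v$ given $(Y,B)$. Consider the KL divergence of the conditional law of $(\theta_{v_1},\dots,\theta_{v_k})$ from $\bigotimes_j\nu^B_{v_j}$. By the chain rule, its mean over $Y$, $B$, $u$ and $\mathbf v\sim\pi^{\otimes k}$ is $\sum_{j=0}^{k-1}(h_t-h_{t+j})$. For uniform $t\in\{0,\dots,T-1\}$, telescoping bounds the average of this sum by $k^2\log|\Gamma|/(2T)$. Pinsker's inequality gives

$$
\mathbb E\,\mathrm{TV}(\mu^B_{\mathbf v},\nu^B_{\mathbf v})\le\frac k2\sqrt{\log|\Gamma|}\;m^{-1/8}.
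\tag{9}
$$

For every choice of $t$ and $u$, we have $\log M\le m^{1/4}\log|\Gamma|$. Lemma 1 therefore gives $\mathsf J(B)\le2|\Gamma|\kappa^{-1/2}m^{-1/4}$. Since $(2\kappa^{-1/2})^\alpha\le A^\alpha\le e^{1/6}$, Lemma 2 yields $\mathsf D_k(B)\le17k|\Gamma|\,m^{-\alpha/(4k)}$. By Cauchy–Schwarz on $\Gamma^{k-1}$,

$$
\mathbb E\,\mathrm{TV}(\mu_{\mathbf v},\mu^B_{\mathbf v})\le\tfrac12\sqrt{17k}\;|\Gamma|^{k/2}\,m^{-\alpha/(8k)}.
\tag{10}
$$

Given $Y$, the minimum in (3) is at most the average value attained by the random family $\nu^B$. Thus $\mathsf{RSB}_k$ is at most the sum of (9) and (10). The claim follows because $k/2+\sqrt{17k}/2\le2k$ for $k\ge2$. ∎

#### 5.1.1 Proof of Lemma 1

Define the probability density $w_0(y)=\kappa^{-1}\min_xw(y\mid x)$ and the variables

$$
\chi_e:=1-\frac{w_0(Y_e)}{w(Y_e\mid X_e)},\qquad F:=\log\mathbb P(B\mid Y).
$$

Given $(\theta,B)$, the $\chi_e$ are independent, bounded and centered, with variance at most $1/\kappa$. Also $\mathbb P(-F>t)\le Me^{-t}$, so $\|F\|_{L^2}\le\log M+\sqrt2$.

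Let $p_e^B$ and $p_e$ be the conditional densities of $Y_e$ given $(Y_{-e},B)$ and given $Y_{-e}$, respectively. Bayes' rule gives

$$
F=\log\mathbb P(B\mid Y_{-e})+\log\frac{p_e^B(Y_e)}{p_e(Y_e)}.
$$

The first term is orthogonal to $\chi_e$, and therefore

$$
\mathbb E[\chi_eF]=\mathsf J_e-\mathbb E\int w_0\log\frac{p_e^B}{p_e}
=\mathsf J_e+\mathbb E\int w_0\Big(\frac{p_e^B}{p_e}-1-\log\frac{p^B_e}{p_e}\Big)\ge\mathsf J_e .
\tag{11}
$$

The second equality uses $\mathbb E[p_e^B\mid Y_{-e}]=p_e$. The resulting expression is the expected Bregman divergence generated by $p\mapsto\int(p-w_0)\log p$, as in [19].

Summing (11) and applying Cauchy–Schwarz gives

$$
m\,\mathsf J(B)\le\Big\|\sum_e\chi_e\Big\|_{L^2}\|F\|_{L^2}\le\sqrt{m/\kappa}\,(\log M+2),
$$

which proves (6).

For $\mathrm{BSC}(\lambda)$, we have $w_0\equiv1/2$ and $\chi_e=\lambda\,\partial_\lambda\log w(Y_e\mid X_e)$. Moreover, $I(B;Y)=H(B)+\mathbb EF$, and $\mathbb E[\partial_\lambda F]=0$ because posterior probabilities sum to one. Hence

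$$
\lambda\,\frac{d}{d\lambda}I(B;Y)=\sum_e\mathbb E[\chi_eF]\ge m\,\mathsf J(B).
$$

Since $\lambda\le1$ and $0\le I(B;Y)\le\log M$, integration proves (7). ∎

#### 5.1.2 Proof of Lemma 2

We first pass from single noisy observations to the joint law of the noiseless variables on a small set of edges.

**Lemma 3.** *For every set $S$ of $s$ edges,*

$$
\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(X_S\mid Y,B),\ \mathrm{Law}(X_S\mid Y)\big)\le6\,(\Lambda/\kappa)^s\sum_{e\in S}\sqrt{\mathsf J_e}.
$$

Its proof is in Section 5.1.3. We apply it along short random walks, after replacing independent vertices by a signed combination of such walks.

**Step 1: A polynomial filter.** Fix an integer $r\ge0$, and let $T_r$ be the Chebyshev polynomial of degree $r$. Set

$$
\phi(x):=\frac{2x+\gamma}{2-\gamma},\qquad h(x):=\frac{T_r(\phi(x))}{T_r(\phi(1))}=\sum_{t=0}^rc_tx^t .
$$

The map $\phi$ sends $[-1,1-\gamma]$ onto $[-1,1]$, and $\phi(1)\ge1+\gamma$. Hence $T_r(\phi(1))$ is at least one, and is also at least $\frac12(1+\sqrt\gamma)^r\ge2^{r\sqrt\gamma-1}$.

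Let $\Pi$ be the projection onto constants in $L^2(\pi)$, and let $H=h(P)$. The spectral theorem gives

$$
\|H\|\le1,\qquad\|H-\Pi\|\le\varepsilon:=2^{1-r\sqrt\gamma}.
\tag{12}
$$

The absolute coefficients of $\phi$ sum to at most three. The recursion $T_{j+1}(x)=2xT_j(x)-T_{j-1}(x)$ then gives $\sum_t|c_t|\le7^r$.

**Step 2: Replacing independent vertices by walks.** Since $\mathbb E[\mu^B_{\mathbf v}\mid Y]=\mu_{\mathbf v}$,

$$
D(\mathbf v):=\mathbb E\|\mu^B_{\mathbf v}-\mu_{\mathbf v}\|_2^2=\mathbb E\|\mu^B_{\mathbf v}\|_2^2-\mathbb E\|\mu_{\mathbf v}\|_2^2 .
\tag{13}
$$

Each term on the right is the probability that two samples $\sigma,\sigma'$ from the corresponding posterior satisfy $[\sigma_{\mathbf v}]=[\sigma'_{\mathbf v}]$. With $\tau_v=\sigma_v^{-1}\sigma'_v$, this event is $\{\tau_{v_1}=\dots=\tau_{v_k}\}$.

Define the signed measure $\omega(\mathbf v)=\pi(v_1)\prod_{j<k}H(v_j,v_{j+1})$. For $U\subset V$, let $D_U$ denote multiplication by $\mathbf 1_U$. Then

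$$
\omega(U^k)=\langle\mathbf 1_U,(HD_U)^{k-1}\mathbf 1_U\rangle_\pi,
\qquad
\pi^{\otimes k}(U^k)=\langle\mathbf 1_U,(\Pi D_U)^{k-1}\mathbf 1_U\rangle_\pi .
$$

Replacing one factor at a time and using (12), these differ by at most $k\varepsilon\,\pi(U)$. Sum this bound over the level sets $U$ of $\tau$. For every $\tau$, the masses that $\omega$ and $\pi^{\otimes k}$ give to $\{\tau_{v_1}=\dots=\tau_{v_k}\}$ thus differ by at most $k\varepsilon$. Applying this to both terms of (13) gives

$$
\mathsf D_k(B)\le2k\varepsilon+\sum_{\mathbf v}\omega(\mathbf v)D(\mathbf v).
\tag{14}
$$

**Step 3: Bounding each walk.** Expand each factor $H=\sum_tc_tP^t$. This writes $\omega$ as a linear combination of probability laws, with total absolute weight at most $7^{kr}$. Each law is that of a stationary walk of length at most $kr$, observed at $k$ fixed times.

Fix such a walk, and let $S$ be its set of edges. The vector $[\theta_{\mathbf v}]$ is obtained by multiplying the variables $X_e^{\pm1}$ along the walk, so it is a function of $X_S$. Probability vectors satisfy $\|a-b\|_2^2\le2\,\mathrm{TV}(a,b)$. Lemma 3 therefore gives

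$$
D(\mathbf v)\le12(\Lambda/\kappa)^{kr}\sum_{e\in S}\sqrt{\mathsf J_e}.
$$

Each step of a stationary walk crosses a uniformly distributed edge. Writing $\mathsf J=\mathsf J(B)$, the expected sum is thus at most $kr\sqrt{\mathsf J}\le2^{kr}\sqrt{\mathsf J}$. Substituting into (14), we obtain

$$
\mathsf D_k(B)\le4k\,2^{-r\sqrt\gamma}+12A^{kr}\sqrt{\mathsf J}.
$$

**Step 4: Choosing the degree.** If $\mathsf J\ge1$, the claim follows from $\mathsf D_k\le1$. If $\mathsf J=0$, let $r\to\infty$. Otherwise, take

$$
r=\Big\lfloor\frac{\log(1/\mathsf J)}{4k\log A}\Big\rfloor .
$$

Since $(\log2)/4\ge1/6$, the two terms are at most $8k\,\mathsf J^{\alpha/k}$ and $12\,\mathsf J^{1/4}$. Their sum is at most $14k\,\mathsf J^{\alpha/k}$. ∎

#### 5.1.3 Proof of Lemma 3

Let $f(Y)\in\mathbb R^M$ be the law of $B$ given $Y$. Let $f_0$ be its law given $Y_{-S}$, and $f_1$ its law given $(Y_{-S},X_S)$. By conditional independence, $f_1$ is also the law of $B$ given $(Y,X_S)$.

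**Resampling.** By Pinsker's inequality, the expected $\ell^1$ distance between $f(Y)$ and the law of $B$ given $Y_{-e}$ is at most $\sqrt{2\mathsf J_e}$. Let $Y'$ be a conditionally independent copy of $Y$ given $(\theta,B)$, and replace $Y_e$ by $Y'_e$ for one $e\in S$ at a time. Every intermediate vector has the law of $Y$, and consecutive vectors agree outside one edge. The triangle inequality gives

$$
\mathbb E\|f(Y)-f(Y_{-S},Y'_S)\|_1\le\delta:=2\sum_{e\in S}\sqrt{2\mathsf J_e}.
$$

**Erasing.** Given $(\theta,B,Y)$, the density of $Y'_S$ is at least $\kappa^sw_0^{\otimes s}$. Therefore

$$
\mathbb E\Big\|f(Y)-\int f(Y_{-S},y)\,w_0^{\otimes s}(y)\,dy\Big\|_1\le\kappa^{-s}\delta .
$$

The integral depends only on $Y_{-S}$, and $f_0=\mathbb E[f(Y)\mid Y_{-S}]$. Jensen's inequality and the triangle inequality then give

$$
\mathbb E\|f(Y)-f_0\|_1\le2\kappa^{-s}\delta.
\tag{15}
$$

**Inverting the channel.** For each value $b$, define a signed measure on $\Gamma^S$ by

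$$
a_b(x):=\mathbb P(B=b,X_S=x\mid Y_{-S})-\mathbb P(B=b\mid Y_{-S})\,\mathbb P(X_S=x\mid Y_{-S}).
$$

Passing $a_b$ through the product channel gives the analogous signed measure $\tilde a_b$, with $Y_S$ in place of $X_S$. Applying (1) to one coordinate at a time yields $\|a_b\|_1\le\Lambda^s\|\tilde a_b\|_{L^1}$. Summing over $b$ and taking expectations gives

$$
\mathbb E\|f_1-f_0\|_1\le\Lambda^s\,\mathbb E\|f(Y)-f_0\|_1 .
$$

Together with (15), this implies $\mathbb E\|f_1-f(Y)\|_1\le4(\Lambda/\kappa)^s\delta$.

The left side of this last bound is the expected $\ell^1$ distance between the law of $(B,X_S)$ given $Y$ and the product of its two marginals. It thus equals twice the quantity in the lemma. Since $4\sqrt2\le6$, the proof is complete. ∎

### 5.2 Proof of Proposition 1

Take two copies $H_1,H_2$ of an $N$-vertex graph from a fixed family of 3-regular expanders. Set

$$
L=\Big\lceil\frac{\log N}{\log(1/\lambda)}\Big\rceil,\qquad K=\lfloor N/L\rfloor .
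$$

Join $K$ distinct vertices $x_j\in H_1$ to their copies $y_j\in H_2$ by disjoint paths of $L$ edges. Then $m=(4+o(1))N$. Each expander has $\pi$-mass $3/8+o(1)$, and the interiors of the paths have total mass $1/4+o(1)$.

**The spectral gap.** For $f:V\to\mathbb R$, let $\mathcal E=\sum_{(u,v)\in E}(f_u-f_v)^2$, and let $\mathcal E_j$ be the contribution of path $j$. Let $a_i$ be the unweighted mean of $f$ on $H_i$. We write $\lesssim$ for inequality up to a universal constant.

Expansion gives $\sum_{v\in H_i}(f_v-a_i)^2\lesssim\mathcal E$. Every vertex $v$ on path $j$ satisfies $(f_v-f_{x_j})^2\le L\mathcal E_j$. Hence

$$
K(a_1-a_2)^2\le3\sum_j\big[(f_{x_j}-a_1)^2+L\mathcal E_j+(f_{y_j}-a_2)^2\big]\lesssim L\mathcal E,
$$

$$
\sum_j\sum_{v\text{ interior to path }j}(f_v-a_1)^2\le2L\sum_j\big[(f_{x_j}-a_1)^2+L\mathcal E_j\big]\lesssim L^2\mathcal E .
$$

For large $N$ we have $N\le2KL$, and so $\sum_v\deg(v)(f_v-a_1)^2\lesssim L^2\mathcal E$. Thus $\gamma\gtrsim L^{-2}$, which gives the stated bound.

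**The prior.** Assign a common sign $s_i$ to all of $H_i$. Let $s_1$, $s_2$ and the interior path labels be independent and uniform. Observations within the expanders are then independent of $\theta$. Given $(s_1,s_2)$, the paths are independent, and the observations on each have law

$$
2^{-L}\Big(1+s_1s_2\lambda^L\prod_ey_e\Big).
$$

Their joint law is within total variation $K\lambda^L\le1/L$ of uniform. The posterior of $s_1s_2$ therefore converges in probability to the uniform law.

Two posterior samples consequently agree on $s_1s_2$ with conditional probability tending to $1/2$. When they agree, $|R|\ge3/4-1/4-o(1)$. When they disagree, $|R|\le1/4+o(1)$. It follows that

$$
\liminf\mathbb E\,\mathrm{Var}(R^2\mid Y)\ge\frac14\Big(\frac14-\frac1{16}\Big)^2=\frac9{1024}.\qquad∎
$$

### 5.3 Proof of Theorem 2

In both settings, it suffices to prove

$$
\limsup\mathbb ER^4\le q_\star^4\qquad\text{and}\qquad\liminf\mathbb ER^2\ge q_\star^2,
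\tag{16}
$$

since together these give $\mathbb E(R^2-q_\star^2)^2\to0$.

**The upper bound.** The moment $\mathbb ER^4$ is the average of $\mathbb E\big[\mathbb E[\theta_{v_1}\cdots\theta_{v_4}\mid Y]^2\big]$ over four random vertices. Fix $\ell$. With probability tending to one, their mutual distances exceed $2\ell$. In part (a), their balls of radius $\ell$ are also eventually trees.

Reveal every label at distance at least $\ell$ from all four vertices. This can only increase the second moment of the conditional mean. The four labels become conditionally independent, and their conditional means depend on disjoint collections of independent labels and noise variables. The resulting second moment is $q_\ell^4$. Now let $\ell\to\infty$.

**The lower bound in part (a).** On a tree, multiplying each label by the observations on its path to the root turns the model into the broadcast process. We use the following theorem of Yu and Polyanskiy [20].

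> Consider the belief propagation recursion on binary-input symmetric channels, for the $(\Delta-1)$-ary tree with edge channel $\mathrm{BSC}(\lambda)$, $0<\lambda<1$. If $(\Delta-1)\lambda^2>1$, it has a unique nontrivial fixed point and converges to it from every nontrivial initial channel. Otherwise, it converges to the trivial channel.

The root of the $\Delta$-regular tree requires one further update, which is continuous. We draw two consequences.

First, revealing each label at depth $\ell$ independently with any fixed probability $\eta>0$ gives the same limit $q_\star$ as revealing all of them.

Second, $q_\star$ is left-continuous. It vanishes at and below the threshold. Above the threshold, let $\lambda_j\uparrow\lambda$. The fixed points, viewed as laws of the posterior mean on $[-1,1]$, have a weakly convergent subsequence. By continuity of the recursion, the limit is a fixed point at $\lambda$. It is nontrivial by monotonicity in $\lambda$, so it is the unique nontrivial one.

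Now fix $\lambda_0<\lambda$ and $\eta>0$. Include each vertex in a set $U$ independently with probability $\eta$, and take $B=\theta_U$. Apply Jensen's inequality to the overlap of two samples drawn given $(Y,B)$ at strength $\lambda_0$:

$$
\mathbb E_U\,\mathsf Q(\lambda_0;B)\ge\Big(\sum_v\pi(v)\,\mathbb E_U\,\mathbb E\big[\mathbb E[\theta_v\mid Y,B]^2\big]\Big)^2 .
$$

Restricting the information to large tree neighborhoods, the first consequence shows that the right side has lower limit at least $q_\star(\lambda_0)^2$. Apply Corollary 2(b) for each $U$, and use concavity together with $\mathbb E_U\log M\le\eta m$. This gives

$$
\liminf\mathsf Q(\lambda)\ge q_\star(\lambda_0)^2-56\Big(\frac{\eta}{\lambda-\lambda_0}\Big)^{a}
$$

for some $a>0$ that does not depend on $\eta$. Let $\eta\downarrow0$ and then $\lambda_0\uparrow\lambda$.

**The lower bound in part (b).** Let $\mathcal T=\bigcap_\ell\sigma\big(Y,(\theta_x)_{|x|_1\ge\ell}\big)$, and define

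$$
\delta_z(\lambda):=\mathbb E\big[\mathbb E[\theta_0\theta_z\mid\mathcal T]^2\big]-\mathbb E\big[\mathbb E[\theta_0\theta_z\mid Y]^2\big]\ge0 .
$$

Fix a path $S$ from $0$ to $z$. Consider the model on a box of side $L$, with observations $Y_{\rm box}$, and let $B$ be the labels on its boundary. Given $(Y_{\rm box},B)$, the labels in the box are independent of all other labels and observations.

Translation invariance and the nesting of the $\sigma$-fields now give, whenever $S+x$ lies in the box,

$$
\delta_z(\lambda)\le\mathbb E\Big(\mathbb E[\theta_x\theta_{x+z}\mid Y_{\rm box},B]-\mathbb E[\theta_x\theta_{x+z}\mid Y_{\rm box}]\Big)^2
\le24(\Lambda/\kappa)^{|S|}\sum_{e\in S+x}\sqrt{\mathsf J_e}.
$$

The last step is Lemma 3. Averaging over $x$ gives $\delta_z(\lambda)\le C\sqrt{\mathsf J(B)}$ for large $L$, with $C$ independent of $L$ and locally bounded in $\lambda\in(0,1)$.

By (7), $\int_0^1\mathsf J(B)\,d\lambda=O(1/L)$. Hence $\delta_z=0$ almost everywhere. As $\delta_z$ is a difference of two monotone functions, it vanishes outside a countable set. Take the union of these sets over $z$.

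For every remaining $\lambda$, the moment $\mathbb ER^2$ is unchanged if the two samples are drawn given $\mathcal T$. Their overlap then has mean $\mathbb E\big[\mathbb E[\theta_0\mid\mathcal T]^2\big]=q_\star$, by reverse martingale convergence. Jensen's inequality gives $\mathbb ER^2\ge q_\star^2$, which completes (16). ∎

## 6 Discussion

For synchronization on a graph with spectral gap $\gamma\gg1/\log^2m$, neither a structured prior nor a special noise level can make the Bayes posterior break replica symmetry. The threshold has a simple explanation. Information about single edges controls paths of length $o(\log m)$, and paths of length about $\gamma^{-1/2}$ suffice to approximate the global overlap.

Several questions remain. We have not optimized the exponent in Theorem 1. Compact continuous groups would require a replacement for the inversion bound in (1). Finite boxes in $\mathbb Z^d$ lie far below our spectral threshold, and Theorem 2(b) takes the volume to infinity before enlarging the window. We do not know whether, under the uniform prior, the overlap over a whole box concentrates when only the observations in that box are available. That question is closely tied to removing the side information from the grid algorithm of [12].
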